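# OPTIMAL ORDERS OF POINTEDNESS IN THE ALTERNATIVE THEOREM, WITH APPLICATIONS TO MATHEMATICAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P\ne Y$ be a closed convex cone with nonempty interior in a real locally convex space $Y$. A set $A\subseteq Y$ is known to have a Gordan multiplier exactly when no finite sum of nonzero elements of $\operatorname{cone}(A+\operatorname{int}P)$ vanishes. We exclude only sums of at most $k$ terms, $k\ge2$. We prove that this forces a multiplier, up to a loss factor independent of $A$, if and only if the identity matrix of order $k+1$ is not a limit of matrices of pairings between $P^*$ and $P$. For the $\ell^s$-norm cones, $1<s<\infty$, the value $k=2$ suffices, uniformly in the dimension. For positive semidefinite matrices of order $n$, the condition is $k\ge n$. If $P^*$ spans a space of dimension $d\le 2k$, then $O(d^3\log 2d)$ functionals act jointly as a multiplier without loss. For every $d>2k$ there is an example where no finite family does.

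**Key Words.** Theorem of the alternative, pointed cone, Helly-type theorem, duality gap, weakly efficient solution.

## 1 Introduction and statement of the problem

Multiplier rules, duality results and scalarization methods usually rest on a theorem of the alternative. Let $Y$ be a real locally convex space, $P\neq Y$ a closed convex cone with $\operatorname{int}P\ne\emptyset$, and $P^*$ its positive polar cone. Given a nonempty set $A\subseteq Y$ that misses $-\operatorname{int}P$, one looks for a *multiplier*, that is, some $p\in P^*\setminus\{0\}$ with
$$\langle p,a\rangle\ge0\quad\forall\,a\in A.\tag{1}$$
Flores-Bazán, Hadjisavvas and Vera [9, Theorem 3.2 and Corollary 3.3] proved that a multiplier exists if and only if $\operatorname{cone}(A+\operatorname{int}P)$ is pointed. Further equivalent forms, which cover cones with empty interior, appear in [8]. A characterization by infsup-convexity is given in [19].

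Pointedness is a condition on sums of arbitrary length. In the plane it can be tested on pairs of points (compare [9, Theorem 4.1]). Our goal is to determine what remains of (1), in any dimension, under the hypothesis
$$\text{no sum of at most $k$ nonzero elements of }\operatorname{cone}(A+\operatorname{int}P)\text{ is zero}.\tag{$H_k$}$$
Put $d=d(P)=\dim\operatorname{span}P^*\in\mathbb N\cup\{\infty\}$. We shall see that $(H_k)$ gives a multiplier for every $A$ exactly when $k\ge d$. For smaller $k$ we consider two relaxations of (1).

For $\varepsilon\in[0,1]$, we call $p\in P^*\setminus\{0\}$ an *$\varepsilon$-multiplier* of $A$ if
$$\langle p,u\rangle\ge\varepsilon\langle p,v\rangle\quad\text{whenever }u,v\in P,\ u-v\in A.\tag{2}$$
We call $p_1,\dots,p_N\in P^*\setminus\{0\}$ a *system of multipliers* of $A$ if
$$\max_{i\le N}\,\langle p_i,a\rangle\ge0\quad\forall\,a\in A.\tag{3}$$
Since $P-P=Y$, the choices $\varepsilon=1$ and $N=1$ both give back (1).

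Section 2 contains the preliminaries. Our main result, in Section 3, characterizes the pairs $(P,k)$ for which $(H_k)$ implies (2) with some $\varepsilon>0$ independent of $A$. It also shows that the best $\varepsilon$ is either zero for all $k$ or tends to $1$ at a power rate.

The closest earlier results concern the sparsification of sums in a cone. They are due to Batson, Spielman and Srivastava [3] for positive semidefinite matrices, and to Saunderson [20] for finite-dimensional cones with a self-concordant barrier; see also [10]. Applied to $P\times P$, they give (2) once $k$ is large in terms of the barrier parameter, but they do not identify the least admissible $k$. Our criterion is necessary and sufficient, and it holds in any dimension. It yields $k=2$ for a family of cones whose barrier parameters are unbounded.

Section 4 deals with (3), which is a piercing problem for half-spaces. The threshold for all cones of dimension $d$ is $d\le2k$. For $k=2$ the corresponding piercing theorem is due to Moran and Pinchasi [16]. For general $k$, mere finiteness can also be extracted from [17], the Upper Bound Theorem and the method of Alon and Kleitman [1]. What is new here is the estimate: $N=O(d^3\log d)$ at the threshold, and $N=O_\gamma(d)$ for $k\ge(\frac12+\gamma)d$. We also find the exact threshold for the semidefinite cone.

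Applications to duality and to weakly efficient solutions are given in Section 5.

## 2 Notation and preliminaries

**Assumption.** Throughout, $Y$ and $P$ are as in Section 1, $A\subseteq Y$ is nonempty, and $k\ge2$ is an integer.

We write $\operatorname{cone}(A)=\bigcup_{t\ge0}tA$, and $\operatorname{co}_k(A)$ for the set of convex combinations of at most $k$ points of $A$. For $w\in\operatorname{int}P$ put
$$B_w=\{p\in P^*:\langle p,w\rangle=1\},\qquad \|y\|_w=\max_{p\in B_w}|\langle p,y\rangle|.$$
Nonzero elements of $P^*$ are positive on $\operatorname{int}P$, and $B_w$ is a weak$^*$ compact base of $P^*$. By the bipolar theorem, the seminorm $\|\cdot\|_w$ has unit ball $\{y:w\pm y\in P\}$.

The first proposition is the argument of [9, Theorem 3.2] with the number of terms recorded.

**Proposition 2.1** *The following assertions are equivalent:*

*(a) $A$ satisfies $(H_k)$;*

*(b) $\operatorname{co}_k(A)\cap(-\operatorname{int}P)=\emptyset$;*

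*(c) every subset of $A$ with at most $k$ points has a multiplier.*

**Proof.** (a)⇒(b): Suppose that $\sum_{i=1}^k\lambda_ia_i=-w$ with $a_i\in A$, $\lambda_i>0$, $\sum\lambda_i=1$ and $w\in\operatorname{int}P$. Then $\sum\lambda_i(a_i+w)=0$, so $a_1=-w$ by (a). Now $a_1+w/2$ and $a_1+3w/2$ are nonzero and add up to zero, against (a).

(b)⇒(c) is the separation theorem.

(c)⇒(a): A multiplier of $\{a_1,\dots,a_k\}$ is positive on $t(a_i+\operatorname{int}P)$ for all $i$ and $t>0$. □

If (c) holds for every $k$, the compactness of $B_w$ gives a multiplier of $A$. This is the result of [9].

**Proposition 2.2** *If $0<\varepsilon\le1$ and $A$ has no $\varepsilon$-multiplier, then there are finitely many $u_i,v_i\in P$ with*
$$u_i-v_i\in\operatorname{cone}(A),\qquad\sum_i(\varepsilon v_i-u_i)\in\operatorname{int}P.\tag{4}$$

**Proof.** The set $\{u-\varepsilon v:u,v\in P,\ u-v\in A\}$ has no multiplier. By separation, its convex hull meets $-\operatorname{int}P$. Absorb the convex coefficients into the vectors. □

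We denote by $\varepsilon_k(P)$ the largest $\varepsilon\in[0,1]$ such that every set satisfying $(H_k)$ has an $\varepsilon$-multiplier. The maximum exists because $B_w$ is compact. We denote by $N_k(P)$ the least $N$ such that every such set has a system of $N$ multipliers, and put $N_k(P)=\infty$ if there is none. As $k$ grows, $\varepsilon_k(P)$ does not decrease and $N_k(P)$ does not increase.

## 3 A relaxed alternative theorem in arbitrary dimension

The relevant property of $P$ is measured by the following number.

**Definition 3.1** $\eta_k(P)$ is the infimum of the numbers $\eta\geq 0$ for which there exist $v_0,\dots,v_k\in P$ and $p_0,\dots,p_k\in P^*$ with
$$\langle p_i,v_i\rangle=1,\qquad\langle p_i,v_j\rangle\le\eta\quad(i\ne j).\tag{5}$$

Thus $0\le\eta_k(P)\le1$, and $\eta_k(P)=0$ means that the identity matrix of order $k+1$ is a limit of matrices $(\langle p_i,v_j\rangle)$. A small perturbation shows that the infimum is unchanged if we require $v_i\in\operatorname{int}P$. Limits of simplicial type play a similar role in Hilbert geometry [5, 13].

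Our main result reads as follows.

**Theorem 3.2** *With $\eta=\eta_k(P)$, one has*
$$\left(\frac{\eta^2}{3k(k+1)}\right)^{k+1}\le\varepsilon_k(P)\le(k+1)\eta.\tag{6}$$
*In particular, the following assertions are equivalent:*

*(a) there is $\varepsilon>0$ such that every set satisfying $(H_k)$ has an $\varepsilon$-multiplier;*

*(b) $\eta_k(P)>0$.*

*When they hold, there are $C,\alpha>0$, depending only on $k$ and $\eta$, such that*
$$\varepsilon_l(P)\ge1-Cl^{-\alpha}\quad\forall\,l\ge2.\tag{7}$$

The proof uses two propositions. The first provides a substitute for the trace of a matrix.

**Proposition 3.3** *Let $\eta=\eta_k(P)>0$ and $w\in\operatorname{int}P$. If $v_1,\dots,v_n\in P$ and $w-\sum v_i\in P$, then*
$$\sum_i\|v_i\|_w\le k(k+1)/\eta.$$

**Proof.** Put $\sigma_i=\|v_i\|_w$ and $\sigma=\sum\sigma_i$. We may assume that all $\sigma_i>0$. Choose $p_i\in B_w$ with $\langle p_i,v_i\rangle=\sigma_i$. Draw indices $i_0,\dots,i_k$ independently, taking the value $i$ with probability $\sigma_i/\sigma$. For $r\ne t$,
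$$\mathbb E\,\Big\langle p_{i_t},\frac{v_{i_r}}{\sigma_{i_r}}\Big\rangle=\sum_i\frac{\sigma_i}{\sigma^2}\Big\langle p_i,\sum_jv_j\Big\rangle\le\frac1\sigma .$$
Hence, for some outcome, these $k(k+1)$ nonnegative pairings have sum at most $k(k+1)/\sigma$. The pairings with $r=t$ equal $1$. Therefore $\eta\le k(k+1)/\sigma$. □

The second proposition is an approximate Carathéodory theorem, uniform in $w$. We show that $\eta_k(P)>0$ implies Beck's convexity condition [4]. The passage from that condition to approximation is classical; see [18, 14].

**Proposition 3.4** *Let $\eta=\eta_k(P)>0$. There are $C_1,\alpha>0$, depending only on $k$ and $\eta$, with the following property. If $w\in\operatorname{int}P$, $X$ lies in the unit ball of $\|\cdot\|_w$ and $\bar x\in\operatorname{co}(X)$, then*
$$\inf\{\|\bar x-y\|_w:y\in\operatorname{co}_l(X)\}\le C_1l^{-\alpha}\quad\forall\,l\ge1.$$

**Proof.** Let $\beta(N)$ be the supremum, over $x_1,\dots,x_N$ in the unit ball, of the minimum of $\|\sum\pm x_i\|_w$ over all choices of signs. Put $n=2k+1$. We claim that $\beta(n)\le n-\eta$.

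Otherwise there are $x_1,\dots,x_n$ in the unit ball and, for each $j$, a functional $p_j\in B_w$ with
$$\Big|\Big\langle p_j,\sum_{i\ne j}x_i-x_j\Big\rangle\Big|>n-\eta.$$
At least $k+1$ of these pairings have the same sign. After replacing every $x_i$ by $-x_i$ if necessary, this sign is positive. For each such $j$, all $n$ summands of the pairing exceed $1-\eta$. The vectors $v_i=w-x_i\in P$ thus satisfy $\langle p_j,v_j\rangle\ge1$ and $\langle p_j,v_i\rangle<\eta$ for $i\ne j$. Keeping $k+1$ such indices and normalizing, we contradict Definition 3.1.

The function $\beta$ is nondecreasing. Choosing signs first within blocks and then between blocks gives $\beta(NN')\le\beta(N)\beta(N')$. Define $\alpha\in\,]0,1[$ by $n^{1-\alpha}=n-\eta$. Then $\beta(N)\le nN^{1-\alpha}$ for all $N$.

Given $2N$ points $y_i,y_i'$ of $X$, choose optimal signs for the vectors $(y_i-y_i')/2$. The signs select one point of each pair. The mean of the selected points is within $nN^{-\alpha}$ of the mean of all $2N$ points.

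Now let $2^h\le l<2^{h+1}$. Approximate $\bar x$, as closely as desired, by a mean of $2^L$ points of $X$, with $L>h$ and repetitions allowed. Halve until $2^h$ points remain. The accumulated error is at most
$$n\sum_{i\ge h}2^{-i\alpha}\le\frac{2n}{1-2^{-\alpha}}\,l^{-\alpha}.\qquad\square$$

**Proof of Theorem 3.2.** *The upper bound in (6).* Let $\eta'>\eta$. Take a system (5) with bound $\eta'$ and $v_i\in\operatorname{int}P$. Put $w=\sum v_i$ and $A=\{\eta'w-v_i:0\le i\le k\}$. For $i\ne j$ we have $\langle p_j,\eta'w-v_i\rangle\ge0$, so $A$ satisfies $(H_k)$. An $\varepsilon$-multiplier $p$ of $A$ satisfies $\eta'\langle p,w\rangle\ge\varepsilon\langle p,v_i\rangle$ for all $i$. Summing gives $\varepsilon\le(k+1)\eta'$.

*A normalization.* From now on let $\eta>0$, and put $M=3k(k+1)/\eta$. Suppose that $A$ has no $\varepsilon$-multiplier, where $0<\varepsilon\le1$. Take $u_i,v_i$ as in (4) and put $w=\sum v_i$. Then $w\in\operatorname{int}P$ and $w-\sum u_i/\varepsilon\in P$. Two applications of Proposition 3.3 give
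$$\sum_i\big(\|v_i\|_w+\|u_i\|_w/\varepsilon\big)\le 2M/3.$$
Choose $\pi_i>0$ with $\sum\pi_i=1$ and $M\pi_i\ge\|v_i\|_w+\|u_i\|_w/\varepsilon$. The vectors $\bar u_i=u_i/\pi_i$ and $\bar v_i=v_i/\pi_i$ satisfy
$$\bar u_i-\bar v_i\in\operatorname{cone}(A),\quad\|\bar u_i\|_w\le\varepsilon M,\quad\|\bar v_i\|_w\le M,\quad\sum\pi_i\bar v_i=w.\tag{8}$$

*The lower bound in (6).* Assume in addition $(H_k)$. We build an almost triangular matrix, a device also used for minimax theorems in [11]. For $t=0,\dots,k$ in turn, use Proposition 2.1(c) to choose $p_t\in B_w$ that is nonnegative at $\bar u_{i_r}-\bar v_{i_r}$ for all $r<t$. Then use the last relation in (8) to choose $i_t$ with $\langle p_t,\bar v_{i_t}\rangle\ge1$. The numbers $m_{tr}=\langle p_t,\bar v_{i_r}\rangle$ satisfy
$$m_{tt}\ge1,\qquad m_{tr}\le\varepsilon M\ \ (r<t),\qquad m_{tr}\le M\ \ (r>t).$$
Put $R=\varepsilon^{-1/(k+1)}\ge1$. Consider the functionals $R^tp_t$ and the vectors $R^{-r}\bar v_{i_r}/m_{rr}$. Their diagonal pairings equal $1$, and the others are at most
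$$\max\{R^k\varepsilon M,\ M/R\}=M\varepsilon^{1/(k+1)}.$$
Hence $\varepsilon\ge(\eta/M)^{k+1}$. An $\varepsilon$-multiplier therefore exists for every smaller $\varepsilon$, which proves (6).

*The estimate (7).* Assume $(H_l)$ instead of $(H_k)$. The points $x_i=(\bar u_i-\bar v_i)/M$ lie in the unit ball of $\|\cdot\|_w$. Their combination $\bar x=\sum\pi_ix_i$ satisfies $\langle p,\bar x\rangle\le-(1-\varepsilon)/M$ for all $p\in B_w$.

If $y$ is a convex combination of $l$ of the $x_i$, Proposition 2.1(c) gives $p\in B_w$ with $\langle p,y\rangle\ge0$. Thus $\|\bar x-y\|_w\ge(1-\varepsilon)/M$. Proposition 3.4 yields $1-\varepsilon\le MC_1l^{-\alpha}$, and (7) follows. □

We now examine some standard cones.

**Example 3.5** Let $P=\mathbb S^n_+$ be the cone of positive semidefinite matrices of order $n$. Then *$\varepsilon_k(P)>0$ if and only if $k\ge n$.*

For $k<n$, the diagonal matrix units show that $\eta_k(P)=0$. For $k\ge n$, take $n+1$ of the pairs in a system (5) with positive definite $v_i$. After a congruence, these $v_i$ add up to the identity. Then $\operatorname{tr}p_i\le1+n\eta$, and so $\operatorname{tr}v_i\ge1/(1+n\eta)$. Summing gives $n\ge(n+1)/(1+n\eta)$. Hence $\eta_k(P)\ge n^{-2}$.

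**Example 3.6** Let $P=\{(t,x)\in\mathbb R\times H:t\ge|x|\}$, where $H$ is a Hilbert space. Then
$$\varepsilon_k(P)\ge\frac{\sqrt k-1}{\sqrt k+1},\quad\text{with equality if }\dim H=\infty.\tag{9}$$

Let $\varepsilon$ be the number on the right, and suppose that (4) holds. The automorphisms of $P$ act transitively on $\operatorname{int}P$, so we may assume $\sum(v_i-u_i)=(1,0)$. Let $U$ and $V$ be the first coordinates of $\sum u_i$ and $\sum v_i$. From $V-U=1$ and $U<\varepsilon V$ we get $U+V<\sqrt k$.

We now use Maurey's sampling argument [18]. Let $\pi_i$ be the first coordinate of $(u_i+v_i)/(U+V)$, and draw the vector $(u_i-v_i)/\pi_i$ with probability $\pi_i$. Its expectation is $(-1,0)$, and its second component has norm at most $U+V$. The mean $(T,X)$ of $k$ independent draws therefore satisfies
$$\mathbb E(T+|X|)\le-1+(U+V)/\sqrt k<0.$$
Some outcome lies in $-\operatorname{int}P$, so $(H_k)$ fails. This proves the inequality.

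For the equality, take an orthonormal sequence $(e_i)$ and $h=k^{-1/2}$. The set $A=\{(-h,e_i):i\in\mathbb N\}$ satisfies Proposition 2.1(b). Apply (2) to $u=\frac{1-h}2(1,e_i)$ and $v=\frac{1+h}2(1,-e_i)$, and let $i\to\infty$. This shows that $\varepsilon_k(P)\le(1-h)/(1+h)$.

**Example 3.7** Let $1<s<\infty$ and $P_s=\{(t,x):t\ge\|x\|_s\}$, where $x$ ranges over $\ell^s_n$ or $\ell^s$. Then *$\varepsilon_2(P_s)\ge c(s)>0$, with $c(s)$ independent of the dimension.*

Write $a^{\langle r\rangle}=|a|^r\operatorname{sign}a$, and consider on $\mathbb R^2$ the functions
$$\tfrac1s|a|^s+\big(1-\tfrac1s\big)|b|^s-ab^{\langle s-1\rangle}\qquad\text{and}\qquad\tfrac12\big(a^{\langle s/2\rangle}-b^{\langle s/2\rangle}\big)^2.$$
Both are continuous, positively homogeneous of degree $s$, and positive for $a\ne b$. Both vanish exactly to second order at $a=b\ne0$. By compactness, each is at most $K=K(s)$ times the other. Summing over coordinates, we see that for unit vectors $x,y$ of $\ell^s$ the numbers
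$$1-\langle y^{\langle s-1\rangle},x\rangle\qquad\text{and}\qquad1-\langle y^{\langle s/2\rangle},x^{\langle s/2\rangle}\rangle$$
agree up to the factor $K$.

In a system (5) for $P_s$, write each $v_i$ as a nonnegative combination of two vectors $(1,x)$, and each $p_i$ as a nonnegative combination of two vectors $(1,-y^{\langle s-1\rangle})$, with $x,y$ unit vectors. Use the Mazur map to replace these by $(1,x^{\langle s/2\rangle})$ and $(1,-y^{\langle s/2\rangle})$. Every pairing changes by a factor between $1/K$ and $K$. By (6) and (9),
$$K^2\eta_2(P_s)\ge\eta_2(P_2)\ge(3-2\sqrt2)/3,$$
and Theorem 3.2 applies.

**Remark 3.8** For $s\ne2$, Example 3.7 cannot be obtained from bounds in terms of the barrier parameter. For a $\nu$-logarithmically homogeneous self-concordant barrier, [20, Lemma 2.3] implies that the Hessian norm at $w$ lies between $\|\cdot\|_w$ and $\nu\|\cdot\|_w$. For $P_s$ and $w=(1,0)$ we have $\|(0,x)\|_w=\|x\|_s$. So $\nu$ is at least the Banach–Mazur distance from $\ell^s_n$ to $\ell^2_n$, which is $n^{|1/2-1/s|}$.

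## 4 Characterizing the dimension through the number of multipliers

In this section we fix $w\in\operatorname{int}P$ and put $B=B_w$ and $B(a)=\{p\in B:\langle p,a\rangle\ge0\}$. Then $(H_k)$ says that any $k$ of the compact convex sets $B(a)$, $a\in A$, have a common point. If $d<\infty$, the affine hull of $B$ has dimension $d-1$.

**Proposition 4.1** *One always has $N_k(P)\ge d/k$. Moreover,*
$$N_k(P)=1\iff\varepsilon_k(P)=1\iff d\le k,$$
*and $N_k(P)=2$ if $d=k+1$.*

**Proof.** Let $r\ge1$ and $n=rk+1\le d$. Choose linearly independent $p_1,\dots,p_n\in B$ and a biorthogonal family $y_1,\dots,y_n\in Y$. Replacing $y_n$ by $w-\sum_{i<n}y_i$ preserves biorthogonality, so we may assume $\sum y_i=w$. Put $A=-\operatorname{co}_r\{y_1,\dots,y_n\}$. Any $k$ points of $A$ omit some index $i$, and $p_i$ vanishes at them. Thus $(H_k)$ holds.

Let $q_1,\dots,q_r\in B$. The vector $(1,\dots,1)\in\mathbb R^r$ is the sum of the vectors $(\langle q_l,y_i\rangle)_{l\le r}$. By Carathéodory's theorem for cones, it is a nonnegative combination of $r$ of them. This gives $a\in A$ with $\langle q_l,a\rangle<0$ for all $l$. Hence $N_k(P)>r$, which proves the lower bound.

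If $d\le k$, Helly's theorem gives a multiplier. If $d=k+1$, we argue as in [12] and project $B$ along a line onto a space of dimension $k-1$. By Helly's theorem, some line meets every $B(a)$. The endpoints of its intersection with $B$ form a system of multipliers. □

With finitely many multipliers, the admissible dimension doubles.

**Theorem 4.2** *For a positive integer $d$, the following assertions are equivalent:*

*(a) for all $Y$ and $P$ with $d(P)=d$, every set satisfying $(H_k)$ has a finite system of multipliers;*

*(b) $d\le2k$.*

*Moreover, if $k<d(P)=d\le2k$ and $j=2k-d+1$, then*
$$N_k(P)\le C\,d\,(k/j)^2\log(2k/j),\tag{10}$$
*where $C$ is an absolute constant. In particular, $N_k(P)=O(d^3\log2d)$ whenever $d\le2k$.*

The estimate depends on a count of sign patterns. We classify the cells of an arrangement by their lowest vertices, in the spirit of [6, 22], and use the sampling method of Clarkson and Shor [7]. We write $[n]=\{1,\dots,n\}$.

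**Proposition 4.3** *Let $m/2<k\le m$, $j=2k-m$ and $n=k+\lfloor400k^2/j\rfloor$. For any affine functions $f_1,\dots,f_n$ on $\mathbb R^m$, at most $e^{-j}\binom nk$ of the $k$-subsets of $[n]$ have the form $\{i:f_i(x)\ge0\}$ with $x\in\mathbb R^m$.*

**Proof.** Fix a witness $x$ for each such set $S$. After adding a small positive constant to every $f_i$, all signs at the witnesses are strict. Put $n'=n+m+1$. Add functions $f_{n+1},\dots,f_{n'}$ such that $\{x:f_i(x)\le0\ \forall\, i>n\}$ is a simplex with all witnesses in its interior.

After a small perturbation, any $m$ of the linear parts are independent, and no $m+1$ of the functions have a common zero. Choose a linear function $c$ that is not in the span of any $m-1$ of the linear parts.

For each $S$, let $z$ be a vertex minimizing $c$ on the polytope
$$\{x: f_i(x)\ge0\ (i\in S),\ f_i(x)\le0\ (i\in[n']\setminus S)\}.$$
Exactly $m$ functions vanish at $z$. Let $I$ consist of their indices in $S$, and $J$ of their other indices. Put $W=S\setminus I=\{i:f_i(z)>0\}$ and $l=|W|$. Then $|I|=k-l$ and $|J|=k-j+l$. By optimality and the choice of $c$,
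$$c(x)-c(z)=\sum_{i\in I}\lambda_if_i(x)-\sum_{i\in J}\lambda_if_i(x),\qquad\text{with all }\lambda_i>0.\tag{11}$$

Let $h_l$ be the number of sets $S$ with a given value of $l$. Put $t=j/(4k)\le1/4$. Form $R\subseteq[n']$ by keeping each index independently with probability $1-t$.

First fix $l$ and $I$. For each corresponding $S$, the event "$J\subseteq R$ and $W\cap R=\emptyset$" has probability at least $(1-t)^mt^l$. On this event, (11) shows that $z$ is the unique minimizer of $c$ on
$$\{x:f_i(x)=0\ (i\in I),\ f_i(x)\le0\ (i\in R)\}.$$
Since $z$ and $I$ determine $S$, these events are disjoint. So there are at most $(1-t)^{-m}t^{-l}$ such sets $S$.

Next fix $l$ and $J$. On the event "$I\subseteq R$ and $W\cap R=\emptyset$", (11) shows that $z$ is the unique maximizer of $c$ on
$$\{x:f_i(x)=0\ (i\in J),\ f_i(x)\le0\ (i\in R)\}.$$
Since $z$ and $J$ determine $S$, the same bound holds. Therefore
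$$h_l\le(1-t)^{-m}\,t^{-l}\min\left\{\binom n{k-l},\binom{n'}{k-j+l}\right\}.\tag{12}$$

Put $\theta=k/(n-k+1)$, so that $\theta\le t/100$. Since $m=2k-j$, we have $(1-t)^{-m}\le e^{mt/(1-t)}\le e^{j/2}$. Furthermore,
$$\binom n{k-l}\le\theta^l\binom nk,\qquad\binom{n'}{k-j+l}\le\theta^{j-l}\binom{n'}k\quad(l\le j),$$
and
$$\binom{n'}k\le e^{(m+1)\theta}\binom nk\le e^{j/200}\binom nk.$$
Use the first bound in (12) for $l\ge j/2$, where $t^{-l}\theta^l\le100^{-l}$. Use the second for $l<j/2$, where $t^{-l}\theta^{j-l}\le100^{-(j-l)}$. We obtain
$$\binom nk^{-1}\sum_lh_l\le2e^{0.505j}\sum_{i\ge j/2}100^{-i}\le2.03\,(0.166)^j\le e^{-j}.\qquad\square$$

**Corollary 4.4** *Let $m,k,j$ be as above and $\delta=j^2/(401k^2)$. Let $\mu$ be a probability measure on a finite set $\mathcal F$ of affine functions on $\mathbb R^m$. Then there are $g_1,\dots,g_k\in\mathcal F$ such that*
$$g_1(x),\dots,g_k(x)\ge0\implies\mu\{f:f(x)\ge0\}\ge\delta.$$

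**Proof.** Suppose not. For each $k$-tuple fix a point $x$ at which the implication fails. Draw $f_1,\dots,f_n$ independently from $\mu$, with $n$ as in Proposition 4.3. Given a $k$-set $S\subseteq[n]$, let $x$ be the point attached to $(f_i)_{i\in S}$. It is independent of the other $f_i$. Hence $\{i:f_i(x)\ge0\}=S$ with probability greater than
$$(1-\delta)^{n-k}\ge e^{-(n-k)\delta/(1-\delta)}\ge e^{-j}.$$
Summing over $S$ contradicts Proposition 4.3. □

Selection statements of this type go back to [2], where they are formulated for balls. For about half as many points as the dimension $m$, the fraction obtained for balls in [21] is of order $m^{-3}$. Corollary 4.4 gives order $m^{-2}$.

**Proof of Theorem 4.2.** *(b)⇒(a) and (10).* By Proposition 4.1 we may assume $k<d\le2k$. By compactness of $B^N$, it suffices to bound $N$ for finite sets $A$ satisfying $(H_k)$.

Regard the points of $A$ as affine functions on the affine hull of $B$, and take $m=d-1$. By Corollary 4.4 and Proposition 2.1(c), for every probability measure $\mu$ on $A$ there is $p\in B$ with $\mu\{a:p\in B(a)\}\ge\delta$. Only finitely many sets $\{a:p\in B(a)\}$ occur. The minimax theorem for matrix games thus gives a finitely supported probability measure $\nu$ on $B$ with $\nu(B(a))\ge\delta$ for all $a\in A$.

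We finish as in [1], using the net theorem of Haussler and Welzl [15, Theorem 10.2.4]. It states that, for a set system of VC-dimension at most $d$ on a finite probability space, with $d\ge2$ and $0<\delta\le1/2$, some set of $O((d/\delta)\log(1/\delta))$ points meets every member of measure at least $\delta$. Homogeneous half-spaces of a $d$-dimensional space have VC-dimension at most $d$. This proves (10). The last assertion of the theorem follows by monotonicity in $k$.

*(a)⇒(b).* Let $d\ge2k+1$ and $\gamma(t)=(1,t,\dots,t^{2k})$. Let $P_0$ be the closed convex cone generated by $\gamma(\mathbb R)$. Then $P_0^*$ is the cone of nonnegative polynomials of degree at most $2k$. Put
$$P=P_0\times\mathbb R_+^{d-2k-1},\qquad A=\{-(\gamma(t),1,\dots,1):t\in\mathbb R\}.$$
We have $\operatorname{int}P\ne\emptyset$ and $d(P)=d$. The polynomial $\prod_{i\le k}(t-t_i)^2$ gives a multiplier of the points with parameters $t_1,\dots,t_k$. So $(H_k)$ holds.

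If a nonzero $(q,b)\in P^*$ is nonnegative at the point with parameter $t$, then $b=0$ and $q(t)=0$. This happens for only finitely many $t$. Hence $A$ has no finite system of multipliers. □

For an individual cone, Theorem 3.2 may give a much lower threshold than $d/2$.

**Theorem 4.5** *If $d<\infty$ and $\eta_k(P)>0$, then $N_k(P)\le(3/\varepsilon_k(P))^d<\infty$. For the semidefinite cone,*
$$N_k(\mathbb S^n_+)<\infty\iff k\ge n.$$

**Proof.** Put $\varepsilon=\varepsilon_k(P)$, which is positive by Theorem 3.2. Let $p$ be an $\varepsilon$-multiplier of a set $A$ satisfying $(H_k)$. The set $D=\{z:p\pm z\in P^*\}$ is compact, convex and symmetric, of dimension at most $d$. By volume comparison, there is $Z\subseteq D$ with $|Z|\le(3/\varepsilon)^d$ and $D\subseteq Z+\varepsilon D$. Comparing support functions gives $(1-\varepsilon)D\subseteq\operatorname{co}(Z)$.

The function $\varphi(y)=\inf\{\langle p,u\rangle:u\in P,\ u-y\in P\}$ is finite and sublinear. Fix $a\in A$. By (2),
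$$(1-\varepsilon)\varphi(a)+\varepsilon\langle p,a\rangle\ge0.$$
The Hahn–Banach theorem gives a linear $q\le\varphi$ with $q(a)=\varphi(a)$. Then $0\le q\le p$ on $P$, so $q$ is continuous and $2q-p\in D$. The functional
$$(1-\varepsilon)q+\varepsilon p=\frac{1+\varepsilon}2\Big(p+\frac{1-\varepsilon}{1+\varepsilon}(2q-p)\Big)$$
is nonzero and nonnegative at $a$. It is also a positive multiple of a point of $\operatorname{co}(p+Z)$. Hence some nonzero element of $p+Z\subseteq P^*$ is nonnegative at $a$. This proves the bound.

For $\mathbb S^n_+$ and $k\ge n$, apply Example 3.5. For $k<n$, the set $\{-xx^{\mathsf T}:|x|=1\}$ satisfies $(H_k)$. The kernels of a finite system of multipliers would be proper subspaces covering $\mathbb R^n$, which is impossible. □

**Remark 4.6** The thresholds in Theorems 3.2 and 4.2 are exact, as is the one for $\mathbb S^n_+$. We do not claim that the estimates (6), (7) and (10) are best possible. In particular, we do not know whether the number of multipliers must grow with $d$ when $d\le2k$.

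## 5 Some applications

### 5.1 Closing the duality gap with several multipliers

Let $K$ be a nonempty set, $Y=\mathbb R^m$, $f:K\to\mathbb R$ and $g:K\to Y$. Put
$$\mu=\inf\{f(x):x\in K,\ g(x)\in-P\},\qquad L(\lambda,x)=f(x)+\langle\lambda,g(x)\rangle.$$
Allowing mixtures of $l$ points gives the value
$$\mu_l=\inf\{t:(t,y)\in\operatorname{co}_l((f,g)(K)),\ y\in-P\}\le\mu.$$

**Theorem 5.1** *Assume that $2k\ge m+1$, that $\mu_{k+1}$ is finite, and that $g(x_0)\in-\operatorname{int}P$ for some $x_0\in K$. Then there are $\lambda_1,\dots,\lambda_N\in P^*$, with $N=O(m^3\log2m)$, such that*
$$\mu_{k+1}\le\inf_{x\in K}\max_{i\le N}L(\lambda_i,x)\le\mu.$$
*In particular, there is no gap if $\mu_{k+1}=\mu$.*

**Proof.** The second inequality follows by taking $x$ feasible.

For the first, put $a(x)=(f(x)-\mu_{k+1},g(x))$. The set $A=a(K)$ satisfies $(H_{k+1})$ for the cone $\mathbb R_+\times P$. Let $Q\supseteq\mathbb R_+\times P$ be the closed convex cone with
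$$Q^*=\{q\in\mathbb R_+\times P^*:\langle q,a(x_0)\rangle\ge0\}.$$
By Proposition 2.1(c), $Q^*\ne\{0\}$ and $A$ satisfies $(H_k)$ for $Q$. Since $d(Q)\le m+1\le2k$, Theorem 4.2 gives a system of multipliers $(\gamma_i,\lambda_i)\in Q^*\setminus\{0\}$ of the stated size.

If $\gamma_i=0$, then $\lambda_i\ne0$ and $\langle\lambda_i,g(x_0)\rangle\ge0$, which is impossible. So we may normalize $\gamma_i=1$, and (3) becomes the first inequality. □

### 5.2 Scalarizing weakly efficient solutions

Let $F:K\to Y$ and $\bar x\in K$. Weak efficiency of $\bar x$ means that $F(K)$ misses $F(\bar x)-\operatorname{int}P$. By [9, Theorem 5.2], $\bar x$ solves a linear scalarization exactly when all of $\operatorname{co}(F(K))$ misses that set. Applying Theorems 3.2 and 4.2 to $A=F(K)-F(\bar x)$, we obtain conclusions from mixtures of $k$ values only.

**Theorem 5.2** *Assume that $\operatorname{co}_k(F(K))\cap(F(\bar x)-\operatorname{int}P)=\emptyset$.*

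*(a) If $\eta_k(P)>0$, there is $p\in P^*\setminus\{0\}$ such that*
$$\langle p,v\rangle\le\varepsilon_k(P)^{-1}\langle p,u\rangle$$
*whenever $x\in K$, $u,v\in P$ and $F(x)-F(\bar x)=u-v$.*

*(b) If $d\le2k$, there are $p_1,\dots,p_N\in P^*\setminus\{0\}$, with $N=O(d^3\log2d)$, such that*
$$\bar x\in\operatorname{argmin}_K\ \max_{i\le N}\,\langle p_i,F(\cdot)-F(\bar x)\rangle.$$

Part (a) bounds the gain $v$ by the loss $u$, with a trade-off constant independent of $F$ and $K$. For a Lorentz cone of any dimension, two-point mixtures already give the constant $3+2\sqrt2$, by (9).
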